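# Neighborhood VAR without the distance matrix: Minimax estimation of multivariate time series with unknown neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector autoregression (VAR) for $p$ time series has $p^2$ coefficients. The neighborhood VAR model lets each series depend on at most $\tau$ nearby series, but its existing theory requires the distances to be known. We determine how well the model can be estimated from $n$ observations when they are unknown. For an arbitrary unknown metric, the minimax squared Frobenius risk is of order $p\min\{1,h/n\}$, where
$$h=\tau\log\big(e\min\{K,p/\tau\}\big)+K\log(ep/\tau)$$
and $K$ is a kissing number of the neighborhoods. For sensors in a space of fixed dimension, or on any tree, knowing the distances therefore improves the risk by only a constant factor once $\tau\gtrsim\log p$. In fixed dimension, the minimax spectral-norm risk is of order $\min\{1,\sqrt{\tau\log(ep/\tau)/n}\}$, so the whole matrix can be estimated as accurately as one row. These results hold for all $n,p,\tau$, with no condition on signal strength. We also give a linear programming estimator with an explicit trade-off between time and accuracy.

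## 1 Introduction

Large collections of time series arise in environmental monitoring, sensor networks and economics. Often each series responds mainly to a few nearby ones. Guo, Wang and Yao (2016) expressed this through banded coefficient matrices. Hu, Ranganathan, Shao and Deng (2022) replaced the band by neighborhoods in a metric space, giving the neighborhood vector autoregression (NVAR). For a known distance matrix and neighborhoods of bounded size, they obtained the rates $\sqrt{p/n}$ in Frobenius norm and $\sqrt{\log p/n}$ in spectral norm.

The relevant distance is often unavailable. It may be travel time along a river, similarity between manufacturing processes, or distance in a latent space (Hoff, Raftery and Handcock, 2002). Hu et al. name this as a limitation of their method and leave it for future work. Guo et al. (Remark 2) raise the corresponding problem of an unknown ordering. The underlying question is whether the advantage of NVAR over the lasso comes from *knowing* the geometry or only from its *existence*.

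Earlier work falls into three groups. The first takes the positions or restrictions as given (Schweinberger, Babkin and Ensor, 2017; Zheng and Cheng, 2021). The second uses sparsity alone, and gives bounds of order $p\tau\log p/n$ in squared Frobenius norm and $\tau\sqrt{\log p/n}$ in operator norms (Basu and Michailidis, 2015; Han, Lu and Liu, 2015). The third learns latent groups under a stochastic block model for the coefficients (Guðmundsson and Brownlees, 2021; Martin et al., 2024). For covariance matrices of independent data, Wagaman and Levina (2009) learn an ordering, and Devijver and Gallopin (2018) prove an oracle inequality for unknown disjoint blocks. To our knowledge, minimax rates for overlapping neighborhoods in an unknown metric have not been available.

In this article we determine these rates. The table gives the main special cases, up to constants and for $n$ at least as large as the entry.

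| Prior information | $(n/p)\times$ squared Frobenius risk | $n\times$(spectral risk)$^2$ |
|---|---|---|
| The neighborhoods | $\tau$ | not studied here |
| Unknown positions in $\mathbb R^m$, $m$ fixed | $\tau+\log p$ | $\tau\log(ep/\tau)$ |
| Only the size $\tau$ | $\tau\log(ep/\tau)$ | at least $\tau^2$ if $p\ge\tau^6$ |

Theorem 1 covers every metric and interpolates between the last two rows in Frobenius norm. It remains valid when $n\ll\tau\log(ep/\tau)$, where an individual sparse row cannot be estimated consistently. Theorem 2 shows that in spectral norm an unknown geometry is worth a polynomial factor in $\tau$.

Section 2 defines the model and three estimators. Section 3 states their properties, and Section 4 discusses what remains open. All proofs are in the appendices.

## 2 The Proposed Model

We observe $\mathbf y(0),\dots,\mathbf y(n)\in\mathbb R^p$ from the stationary process
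$$\mathbf y(t)=A\mathbf y(t-1)+\mathbf e(t).$$
For a metric $d$ on $[p]=\{1,\dots,p\}$ and a radius $d_0$, let $\mathcal N_i=\{j:d(i,j)\le d_0\}$. The *neighborhood graph* is $G=\{(i,j):j\in\mathcal N_i\}$. The NVAR model says that $A$ is supported on $G$. Here $d$, $d_0$ and $G$ are all unknown.

Every symmetric set $G$ containing the diagonal arises in this way: give distinct neighbors distance 1, give other distinct pairs distance 2, and take $d_0=1$. We therefore need to measure how geometric a graph is.

We write $|\cdot|$ for Euclidean length or cardinality, $\langle\cdot,\cdot\rangle$ for the trace inner product, $\circ$ for the entrywise product, and $1_G$ for the indicator matrix of $G$.

### 2.1 Construction of Neighborhood Classes

For $2\le\tau\le p$ and $1\le K\le\tau$, let $\mathcal G(\tau,K)$ consist of the graphs with $\max_i|\mathcal N_i|\le\tau$ and the following property. In some ordering of the series, the neighbors preceding any series include at most $K$ that are pairwise more than $d_0$ apart. The ordering is also unknown. This one-sided kissing number is called the inductive independence number in graph theory (Ye and Borodin, 2012).

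For the spectral norm we use a covering property. An *$(L,k)$-cover* of $G$ consists of a partition of $[p]$ into cells $V_a$ and sets $T_a\supseteq\bigcup_{i\in V_a}\mathcal N_i$, such that $|T_a|\le L$ and every index lies in at most $k$ of the $T_a$. For $2\le\tau\le L\le p$, let $\mathcal C(\tau,L,k)$ consist of the graphs with $\max_i|\mathcal N_i|\le\tau$ that have such a cover.

**Spatial or latent positions.** Suppose the sensors lie in $\mathbb R^m$ with any norm. Comparing volumes gives $K\le3^m$. Take the Voronoi cells of a maximal set of sensors that are pairwise more than $d_0$ apart, and let $T_a$ contain the sensors within $2d_0$ of the $a$th center. The same comparison gives $L\le5^m\tau$ and $k\le5^m$.

**Stream networks and bands.** Suppose the sensors lie on a weighted tree. Order them by distance from a root $o$. If $j$ and $j'$ are earlier neighbors of $i$, the four-point inequality gives
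$$d(j,j')+d(i,o)\le\max\{d(i,j)+d(j',o),\ d(i,j')+d(j,o)\}\le d_0+d(i,o).$$
Thus $K=1$, however the tree branches. A banded VAR with unknown ordering is a special case.

**Arbitrary networks.** The class $\mathcal G(\tau,\tau)$ contains every graph whose neighborhoods have size at most $\tau$.

### 2.2 Parameter Estimation

The estimators use the constants $M,\delta,\kappa$ from the conditions in Section 3, and $\gamma=\kappa M^2/(1-\delta)^2$. Put
$$\hat\Gamma=\frac1n\sum_{t=1}^n\mathbf y(t-1)\mathbf y(t-1)^T,\qquad \hat\Gamma_1=\frac1n\sum_{t=1}^n\mathbf y(t)\mathbf y(t-1)^T,$$
$$h(\tau,K)=\tau\log\big(e\min\{K,p/\tau\}\big)+K\log(ep/\tau).$$

**Estimation in Frobenius norm.** For a sufficiently large constant $C_*$, minimize
$$\frac1n\sum_{t=1}^n|\mathbf y(t)-B\mathbf y(t-1)|^2+\frac{C_*\,p\,h(\tau',K')}{n}\tag{1}$$
over all $(\tau',K')$ and all $B$ with $\|B\|_2\le M$ supported on a graph in $\mathcal G(\tau',K')$. Call the minimizing matrix $\hat A_F$. This is complexity-penalized least squares in the sense of Barron, Birgé and Massart (1999). It takes no geometric input.

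**Estimation in spectral norm.** Call a vector *sparse* if it has at most $2L$ nonzero entries. Consider the matrices $B$ with $\|B\|_2\le M$ that are supported on a graph in $\mathcal C(\tau,L,k)$ and satisfy
$$(B^Tu-w)^T\hat\Gamma(B^Tu-w)\le2\gamma|B^Tu-w|^2\quad\text{for all sparse }u,w.\tag{2}$$
Among them, let $\hat A_{\rm op}$ minimize
$$\Lambda(B)=\max\{|u^T(\hat\Gamma_1-B\hat\Gamma)w|:\ u,w\text{ sparse unit vectors}\}.$$
Set $\hat A_{\rm op}=0$ if there is no such matrix.

Constraint (2) addresses the main difficulty of this problem. A wrong geometry can scatter one true cell over $L$ different cells. Its error then involves up to $L^2$ regressors, which may be far more than $n$. Constraint (2) makes each candidate certify that the design is well behaved in the directions that it uses.

**Estimation by linear programming.** The first two estimators search over graphs. The third avoids this search. Fix integers $1\le K\le p$ and $1\le r\le K\log(ep)$. A *patch* is a triple $P=(U,V,S)$, where $U,V\subset[p]$ have between 1 and $r$ elements and $S\subset U\times V$ has at most $\lceil r\log(ep)/\log(eK)\rceil$ elements. Its cost is
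$$c(P)=|S|\log(eK)+|U||V|/K+(|U|+|V|)\log(ep).$$
For an entrywise nonnegative matrix $X$, define
$$\Omega(X)=\min\Big\{\sum_Pz_Pc(P):\ z\ge0,\ X\le\sum_Pz_P1_S\text{ entrywise}\Big\}.$$
This function is monotone, subadditive and positively homogeneous. Set $\theta=1-(2\kappa\gamma)^{-1}$, $\nu=(2\kappa\gamma)^2$ and $n_*=n/\log(ep)$.

> **Algorithm: NVAR estimation without distances**
>
> **Input:** the time series, $K$, $r$ and a budget $b$.
>
> 1. If $n_*$ is below a sufficiently large constant, return $0$.
> 2. Put $J=\lceil\log n_*/(2\log(1/\theta))\rceil$. Form successive time blocks $I_1,\dots,I_J$ of lengths $n_j=\lceil(1-\sqrt\theta)\theta^{(J-j)/2}n/2\rceil$, each preceded by a gap of length $g=\lceil\log(np)/\log(1/\delta)\rceil$.
> 3. Start from $B_0=0$. For $j=1,\dots,J$:
>    - Compute $Z=B_{j-1}+(\gamma n_j)^{-1}\sum_{t\in I_j}\{\mathbf y(t)-B_{j-1}\mathbf y(t-1)\}\mathbf y(t-1)^T$.
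>    - Maximize $\langle X,Z\circ Z\rangle$ over $X\in[0,1]^{p\times p}$ with $\Omega(X)\le\nu b$.
>    - Obtain $B_j$ from $X\circ Z$ by capping its singular values at $M$.
>
> **Output:** $\hat A_r=B_J$.

The iteration follows model-based compressed sensing (Baraniuk et al., 2010; Hegde, Indyk and Schmidt, 2015), with an enlarged budget as in Jain, Tewari and Kar (2014). Fractional covers were used as penalties by Obozinski and Bach (2012).

## 3 Theoretical Properties

We impose two regularity conditions, for fixed $M\ge1$, $\delta\in[1/2,1)$ and $\kappa\ge1$.

- *Condition 1.* $\|A^j\|_2\le M\delta^j$ for all $j\ge0$.
- *Condition 2.* $\mathbf e(t)=\Sigma_e^{1/2}\xi(t)$, where $\kappa^{-1}I\preceq\Sigma_e\preceq\kappa I$. The $\xi(t)$ are i.i.d. Their coordinates are independent, have mean zero and variance one, and satisfy $Ee^{x\xi_i(t)}\le e^{\kappa x^2/2}$ for all real $x$.

The matrix $\Sigma_e$ is unknown and need not be sparse. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $M,\delta,\kappa$ unless stated otherwise.

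The covariance $\Gamma$ of $\mathbf y(t)$ satisfies $\kappa^{-1}I\preceq\Gamma\preceq\gamma I$. Hence $\|\hat A-A\|_F^2$ is, up to constants, the excess one-step prediction error on an independent copy of the process.

For a class $\mathcal G$ of graphs, define
$$R_F(\mathcal G)=\inf_{\hat A}\sup E\|\hat A-A\|_F^2,\qquad R_2(\mathcal G)=\inf_{\hat A}\sup E\|\hat A-A\|_2.$$
The suprema run over all processes satisfying Conditions 1 and 2 with $A$ supported on some $G\in\mathcal G$.

**Theorem 1.** *For all $n\ge1$, $2\le\tau\le p$ and $1\le K\le\tau$,*
$$R_F(\mathcal G(\tau,K))\asymp p\min\Big\{1,\frac{h(\tau,K)}n\Big\}.$$
*The single estimator $\hat A_F$ attains this rate for every $(\tau,K)$. When the graph is known, the rate is*
$$\max_{G\in\mathcal G(\tau,K)}R_F(\{G\})\asymp p\min\{1,\tau/n\}.$$

The two terms of $h$ have a direct meaning. Each series pays $K\log(ep/\tau)$ to identify a few of its neighbors. It then pays about $\tau\log(eK)$ to find the others among their neighbors. In particular, suppose $p/\tau\to\infty$ and $n\ge h$. Then the known-graph rate is attainable without the distances if and only if $K=O(1)$ and $\tau\gtrsim\log p$.

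**Theorem 2.** *For all $n\ge1$, $2\le\tau\le L\le p$ and $k\ge1$,*
$$c\min\Big\{1,\sqrt{\frac{\tau\log(ep/\tau)}n}\Big\}\le R_2(\mathcal C(\tau,L,k))\le C\min\Big\{1,k^{3/2}\sqrt{\frac{L\log(ep/L)}n}\Big\},$$
*and $\hat A_{\rm op}$ attains the upper bound. If $p\ge L^3$ and $L\log p\le\tau^2$, the lower bound improves to $c\min\{1,\sqrt{L\log p/n}\}$.*

For bounded $k$, the bounds match when $L\asymp\tau$, and also throughout the range in the last sentence. In that range the spectral risk is governed by the size $L$ of the enlarged neighborhoods, even though each row has at most $\tau$ nonzero entries.

Theorem 2 also gives the last entry of the table. If $p\ge\tau^6$, then $R_2(\mathcal G(\tau,\tau))\gtrsim\min\{1,\tau/\sqrt n\}$. To see this, take $L=\lfloor\tau^2/\log p\rfloor$ when $\tau\ge\log p$, and use the first lower bound otherwise. Cai and Zhou (2012) found a similar linear dependence on sparsity for covariance matrices.

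**Corollary.** *Fix $m$ and a norm on $\mathbb R^m$. Let $\mathcal G$ consist of all neighborhood graphs of $p$ points in this space with $\max_i|\mathcal N_i|\le\tau$. With constants depending also on $m$,*
$$R_F(\mathcal G)\asymp p\min\Big\{1,\frac{\tau+\log p}n\Big\},\qquad R_2(\mathcal G)\asymp\min\Big\{1,\sqrt{\frac{\tau\log(ep/\tau)}n}\Big\}.$$
*The first formula also holds for the class of all tree metrics.*

The upper bounds follow from Section 2.1. The relevant lower bounds, namely Theorem 1 with $K=1$ and the first bound of Theorem 2, are proved using disjoint cliques. These can be placed on a line.

The last theorem concerns computation. It also allows the neighborhood model to hold only approximately.

**Theorem 3.** *Suppose Conditions 1 and 2 hold, $b\ge p\log(ep)$ and $n\ge r\log(ep)$. The algorithm solves $O(\log n)$ linear programs of size $p^{O(r)}$, and*
$$E\|\hat A_r-A\|_F^2\le C\Big\{\frac bn+\min_{G\subset[p]^2:\ \Omega(1_G)\le b}\ \sum_{(i,j)\notin G}A_{ij}^2\Big\}.\tag{3}$$
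*Every $G\in\mathcal G(\tau,K)$ satisfies*
$$\Omega(1_G)\le10p\Big\{\tau\log(eK)+\Big(\frac{K\tau}r+\sqrt{K\tau}\Big)\log(ep)\Big\}.\tag{4}$$
*If the patches are defined with $K=1$, every $G\in\mathcal C(\tau,L,k)$ satisfies*
$$\Omega(1_G)\le5p\{L+(L/r+k)\log(ep)\}.\tag{5}$$

Take $b$ equal to the right side of (4) or (5). For fixed $r$ and $K$, and large $\tau$, a polynomial-time method then improves the lasso bound $p\tau\log p/n$ by a factor of order $r/K$.

With $r=\lfloor K\log(ep)\rfloor$, the programs have size $p^{O(K\log p)}$. They attain the rate of Theorem 1 whenever $K\log^2(ep)\le\tau\le\min\{p/K,n\}$. In fixed dimension, (5) gives the minimax Frobenius rate in quasi-polynomial time for every $\tau$, provided $n\ge\log^2(ep)$.

## 4 Discussion

For prediction in fixed dimension or on a tree, the existence of a geometry gives the same rate as knowledge of it once neighborhoods contain about $\log p$ series. For bounded neighborhoods the price is a factor $\log p$. For general metrics it is given by Theorem 1. In spectral norm and fixed dimension, bounded neighborhoods give the rate $\sqrt{\log p/n}$ that Hu et al. obtained with known distances. None of this requires recovering the graph, which is not identifiable when coefficients may vanish.

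### 4.1 Limitations

We treat lag order one. Condition 2 is stronger than the noise assumptions of Hu et al., and the estimators use $M,\delta,\kappa$. The estimators $\hat A_{\rm op}$ and $\hat A_r$ also use size parameters of the class. No numerical study is reported.

Theorem 1 is a worst case over all metrics with a given $K$. It need not be sharp for Euclidean space of growing dimension. We do not know the correct dependence on $k$ in Theorem 2, and we have no fast algorithm for $\hat A_{\rm op}$. We prove no lower bound on running time, although results on related planted problems suggest computational barriers (Chen and Xu, 2016; Kothari et al., 2023).

## Appendix A. Supplementary Material

Write $\Xi=\hat\Gamma_1-A\hat\Gamma=n^{-1}\sum_t\mathbf e(t)\mathbf y(t-1)^T$.

We use a standard fact about nets. A symmetric convex body of dimension $D$ has a $1/4$-net, in its own norm, with at most $9^D$ points. The supremum of the absolute value of a linear or bilinear form over the body is at most twice the maximum over the net.

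In the lower bounds, $P_A$ is the law of the data when $\mathbf e(t)\sim N(0,I)$ and $\|A\|_2\le1/2$. Both conditions then hold. Since $I\preceq\Gamma=I+A\Gamma A^T\preceq\frac43I$,
$$\mathrm{KL}(P_A\|P_0)=\frac{n+1}2\operatorname{tr}(A\Gamma A^T)-\frac12\log\det\Gamma\le2n\|A\|_F^2.\tag{6}$$

We use Fano's inequality in the following form (Duchi and Wainwright, 2013). Suppose a prior gives mass at most $e^{-H}$ to every open ball of radius $\rho$, and $\mathrm{KL}(P_A\|P_0)\le I_0$ on its support. Then every estimator has error at least $\rho$ with probability at least $1-(I_0+\log2)/H$.

### A.1 Proof of Theorem 1

**Upper bound.** Let $A$ be supported on $G\in\mathcal G(\tau,K)$, put $h=h(\tau,K)$, and fix $x\ge0$. For each $(\tau',K')$ put
$$h'=h(\tau',K'),\qquad x'=x+C_1p(h+h'),\qquad\rho^2=C_2x'/n.$$
For $G'\in\mathcal G(\tau',K')$, consider the body
$$\mathcal K=\{\Delta:\ \operatorname{supp}\Delta\subset G\cup G',\ \|\Delta\|_F\le\rho,\ \|\Delta\|_2\le2M\}.$$
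Its dimension is at most $p(h+h')$. For $\Delta,\Delta'\in\mathcal K$ we have $\|\Delta^T\Delta'\|_F\le2M\rho$ and $\|\Delta^T\Delta'\|_2\le4M^2$.

Apply Lemma 2 at level $x'$ to all $\Delta$ and $\Delta^T\Delta'$ formed from a net of $\mathcal K$. Take a union bound over the net, over $G'$ using Lemma 1, and over the at most $p^2$ pairs $(\tau',K')$. Since $h'\ge\log p$, a large $C_1$ makes the total failure probability at most $e^{-x}$. Outside that event, on every such body,
$$\Phi(\Delta):=|\langle\Delta^T\Delta,\hat\Gamma-\Gamma\rangle|+2|\langle\Delta,\Xi\rangle|\le C\big(\rho\sqrt{x'/n}+x'/n\big)\le\frac{\rho^2}{2\kappa},$$
provided $C_2$ is large.

For $t\ge1$ we have $\Phi(t\Delta)\le t^2\Phi(\Delta)$. Hence
$$\Phi(\Delta)\le(\|\Delta\|_F^2+\rho^2)/(2\kappa)$$
for every $\Delta$ supported on $G\cup G'$ with $\|\Delta\|_2\le2M$.

Now take $\Delta=\hat A_F-A$, with $(\tau',K')$ the selected pair. Comparing (1) at $\hat A_F$ and at $A$ gives
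$$\kappa^{-1}\|\Delta\|_F^2\le\Phi(\Delta)+C_*p(h-h')/n.$$
If $2\kappa C_*\ge C_1C_2$, the terms in $h'$ have a nonpositive sum, so $\|\Delta\|_F^2\le C(x+ph)/n$. Integrate over $x$, and use also $\|\Delta\|_F^2\le4M^2p$. For a known graph, the same argument with $G'=G$, no penalty and $x'=x+C_1p\tau$ gives $Cp\min\{1,\tau/n\}$.

**Lower bound.** Put $\ell_0=1000$. Let $s\ge1$ and $\ell\ge\ell_0$ be integers with $2s\ell\le p$. Form $\lfloor p/(2s\ell)\rfloor$ disjoint groups of $2s\ell$ indices. In each group place an independent $(s,\ell)$-array from Lemma 3, with rows in the first half and columns in the second. The resulting set $S$ of entries has a fixed size $N\ge ps/4$.

Choose signs as in Lemma 3, and give the entries of $A$ on $S$ the magnitude
$$a=\frac{\epsilon}{4\sqrt s},\qquad\epsilon^2=\min\Big\{1,\frac{s\log\ell}n\Big\}.$$
Then $\|A\|_2\le1/2$, and (6) is at most $N(\log\ell)/8$.

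Fix a matrix $B$, and let $T=\{(i,j):|B_{ij}|>a/2\}$. If $\|A-B\|_F^2<a^2N/16$, then $|S\triangle T|<N/4$. This forces $|T|\le5N/4$ and $|S\cap T|\ge3N/4$. By Lemma 3 and a union bound over subsets of $T$, the prior probability of this event is at most
$$2^{5N/4}(e/\ell)^{3N/4}\le\ell^{-N/2}.$$
Fano's inequality now gives a Bayes risk of at least
$$a^2N/32\ge cp\min\{1,s(\log\ell)/n\}.\tag{7}$$

We use two choices of $(s,\ell)$.

(a) Suppose $\tau\ge4\ell_0$. Take $K_0=\min\{K,\lfloor p/\tau\rfloor\}$, $s=\lfloor\tau/(4\ell_0)\rfloor$ and $\ell=\ell_0K_0$. Split each group into $K_0$ cliques of size $2s\ell_0\le\tau/2$. Let $G$ consist of these cliques, $S$, its transpose and the diagonal. Neighborhoods have size at most $\tau/2+s\le\tau$. No group contains $K_0+1$ pairwise non-neighbors. So $G\in\mathcal G(\tau,K)$, and $s\log\ell$ is at least a constant times the first term of $h$.

(b) Suppose $p\ge2\ell_0\tau$. Take $s=\min\{K,\tau-1\}$ and $\ell=\lfloor p/(2s)\rfloor$. Let $G$ consist of $S$, its transpose and the diagonal. Every index has at most $s$ other neighbors. So $G\in\mathcal G(\tau,K)$, and $s\log\ell$ is at least a constant times the second term of $h$.

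Let $p\ge8\ell_0^2$. If (a) is unavailable, the first term of $h$ is bounded and (b) applies. If (b) is unavailable, the second term is $O(\tau)$ and (a) applies. Thus (7) gives the required bound in every case.

Diagonal matrices with entries $\pm1/(4\sqrt n)$ give the lower bound $cp/n$, by (6) and Assouad's lemma (Tsybakov, 2009, Chapter 2). This settles $p<8\ell_0^2$. It also settles the known-graph bound when $\tau<4\ell_0$. For larger $\tau$, use (a) with $K_0=1$, where $G$ does not depend on $S$. $\square$

### A.2 Proof of Theorem 2

**Upper bound.** Put $\lambda^2=L\log(ep/L)/n$. The error never exceeds $2M$, so we may assume that $\lambda$ is below a small constant. Write $|v|_{\hat\Gamma}^2=v^T\hat\Gamma v$.

The vectors $v=A^Tu-w$, with $u,w$ sparse, lie in at most $(ep/L)^{4L}$ fixed subspaces of dimension at most $4L$. Lemma 2 and nets show that, with probability at least $1-Ce^{-cn}$, they all satisfy
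$$(2\kappa)^{-1}|v|^2\le|v|_{\hat\Gamma}^2\le2\gamma|v|^2.\tag{8}$$
Lemma 2 with $F=uw^T$ and nets likewise gives $E\Lambda(A)\le C\lambda$. Since $e^{-cn}\lesssim\lambda$, it suffices to prove that (8) implies $\|\hat A_{\rm op}-A\|_2\le Ck^{3/2}\Lambda(A)$.

Assume (8), so that $A$ satisfies (2). Put $B=\hat A_{\rm op}$, $\Delta=B-A$ and $\eta=2\Lambda(A)$. Since $\Lambda(B)\le\Lambda(A)$,
$$|u^T\Delta\hat\Gamma w|\le\eta|u||w|\quad\text{for all sparse }u,w.\tag{9}$$
Let $(V_a,T_a)$ and $(V'_j,T'_j)$ be covers of the graphs supporting $A$ and $B$. Cells have at most $L$ elements, because $V_a\subset T_a$.

*Step 1: the intersection of two cells.* Let $u$ be supported on $V_a\cap V'_j$. Then $w=\Delta^Tu$ is supported on $T_a\cup T'_j$, so it is sparse. By (8) and (9), $|w|^2\le2\kappa\eta|u||w|$. Hence
$$|\Delta^Tu|\le2\kappa\eta|u|.$$

*Step 2: one cell.* Let $u$ be supported on $V_a$. Write $\Delta^Tu=w+z$, where $w$ is the part on $T_a$.

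Let $u_j$ be the restriction of $u$ to $V'_j$, and let $z_j$ be the part of $\Delta^Tu_j$ outside $T_a$. Since $A^Tu_j$ vanishes outside $T_a$, the vector $z_j$ is supported on $T'_j$. The overlap bound and Step 1 give
$$|z|^2=\Big|\sum_jz_j\Big|^2\le k\sum_j|z_j|^2\le4\kappa^2k\eta^2|u|^2.$$
The vector $z$ need not be sparse. However, it equals $B^Tu$ minus a sparse vector, so (2) gives $|z|_{\hat\Gamma}\le\sqrt{2\gamma}\,|z|$. By (9),
$$|w|_{\hat\Gamma}^2=u^T\Delta\hat\Gamma w-z^T\hat\Gamma w\le\eta|u||w|+|z|_{\hat\Gamma}|w|_{\hat\Gamma}.$$
Applying (8) to $w$, we conclude that
$$|\Delta^Tu|\le C\sqrt k\,\eta|u|.\tag{10}$$
Both $A$ and $B$ satisfy (2). Exchanging their roles proves (10) also for $u$ supported on a cell $V'_j$.

*Step 3: the whole matrix.* Let $H=\bigcup_aV_a\times T_a$, and define $H'$ in the same way. For every matrix $F$ and vector $v$,
$$|(1_H\circ F)v|^2=\sum_a|F_{V_a\times T_a}v_{T_a}|^2\le k\max_a\|F_{V_a\times T_a}\|_2^2\,|v|^2.\tag{11}$$
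The same holds for $H'$. By (10), the matrices $1_H\circ\Delta$ and $1_{H'}\circ\Delta$ have norm at most $Ck\eta$. A second use of (11) bounds the norm of $1_{H'}\circ1_H\circ\Delta$ by $Ck^{3/2}\eta$. Since $\Delta$ is supported on $H\cup H'$,
$$\Delta=1_H\circ\Delta+1_{H'}\circ\Delta-1_{H'}\circ1_H\circ\Delta.$$
This proves the upper bound.

**First lower bound.** Let the first row of $A$ be $\epsilon v^T$ and let the other rows vanish. Here $v$ is a unit vector with at most $\tau-1$ nonzero entries, all in $\{2,\dots,p\}$. One clique on $\{1\}\cup\operatorname{supp}v$, together with the diagonal, gives a graph in $\mathcal C(\tau,\tau,1)$.

The standard packing of sparse sign vectors provides $\exp\{c\tau\log(ep/\tau)\}$ such vectors at mutual distance at least $c$ (see Raskutti, Wainwright and Yu, 2011). Take $\epsilon^2=c'\min\{1,\tau\log(ep/\tau)/n\}$ and apply (6) and Fano's inequality. When $\tau\log(ep/\tau)$ is bounded, the two-point method with $\pm v$ suffices.

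**Second lower bound.** We use a second-moment argument of the kind used for submatrix detection (Butucea and Ingster, 2013). We may assume $L\ge2\tau$, since otherwise the first bound suffices. Put
$$s=\tau-1,\qquad\ell=\lfloor L/(2s)\rfloor,\qquad q=s\ell\in[L/4,L/2],\qquad\epsilon^2=c_0\min\{1,L(\log p)/n\},$$
where $c_0$ is small. Note that $s^2/q\ge(\log p)/2$.

Let $T=[q]$, and choose a uniform $q$-subset $U$ of $[p]\setminus T$. Place an independent $(s,\ell)$-array on $U\times T$, call its support $S$, and put $A=(\epsilon/s)1_S$. Then $\|A\|_2=\epsilon$. The symmetrized support, with the diagonal added, belongs to $\mathcal C(\tau,L,1)$: use the cell $U\cup T$ and singletons.

The number of columns shared by two distinct rows is either zero or binomial with mean $s/\ell=s^2/q$. By the Chernoff bound, it exceeds $8s^2/q$ with probability at most $p^{-4}$. So the event $\mathcal E$ that no pair of rows shares more has probability at least $1/2$. Our prior is the law of $A$ given $\mathcal E$.

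Also reveal $\mathbf y_T(-1)$, which can only help the estimator. The vectors $\mathbf y_T(t)$ are i.i.d. standard normal. Given them, the remaining data form a Gaussian shift model. For two draws $A,A'$, put $F=A^TA'+A'^TA$, so that $\|F\|_2\le2\epsilon^2\le1/2$. Integrating over the $\mathbf y_T(t)$ gives
$$E_0\Big[\frac{dP_A}{dP_0}\frac{dP_{A'}}{dP_0}\Big]=\det(I-F)^{-(n+1)/2}\le\exp\{2n\langle A,A'\rangle+4n\|A^TA'\|_F^2\}.\tag{12}$$
Here we used $-\log(1-x)\le x+x^2$ for $|x|\le1/2$.

Put $\omega=|U\cap U'|$. Every nonzero row of $1_{S'}1_{S'}^T$ sums to $s^2$. Hence, on $\mathcal E$,
$$\|A^TA'\|_F^2=\langle AA^T,A'A'^T\rangle\le(\epsilon/s)^4\,\omega\,(s^2+8s^4/q)\le C\epsilon^2\omega/q.$$

For the other term in (12), put $\zeta=\exp(2n\epsilon^2/s^2)-1$. Since $L\log p\le\tau^2$ and $c_0$ is small, $\zeta\le4n\epsilon^2/s^2$. Exactly $\omega s$ entries of $S'$ lie in $U\times T$. Given $U,U',S'$, expand over subsets of these entries and apply Lemma 3 to the unconditioned array. This gives
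$$Ee^{2n\langle A,A'\rangle}=E(1+\zeta)^{|S\cap S'|}\le(1+e\zeta/\ell)^{\omega s}\le\exp(Cn\epsilon^2\omega/q).$$

We have $n\epsilon^2/q\le4c_0\log p$. For small $c_0$, the mixture $\bar P$ therefore satisfies
$$1+\chi^2(\bar P\|P_0)\le4Ep^{\omega/3}\le4\Big(1+\frac{p^{1/3}q}{p-q}\Big)^q\le7,$$
where the last step uses $q\le p^{1/3}/2$. It follows that
$$1-\mathrm{TV}(\bar P,P_0)\ge\frac1{2(1+\chi^2)}\ge\frac1{14}$$
(Tsybakov, 2009, Chapter 2). The two hypotheses are $\epsilon$ apart in spectral norm, so the risk is at least $c\epsilon$. $\square$

### A.3 Proof of Theorem 3

Bounds (4) and (5) are Lemma 4. Summing first over $S$ and then over $U,V$ gives
$$\sum_Pe^{-c(P)}\le\big\{(1+(ep)^{-1})^p-1\big\}^2\le1.\tag{13}$$
Every patch has $1\le c(P)\le5r\log(ep)$. By (13), there are at most $(ep)^{5r}$ patches, which bounds the size of the programs.

If the algorithm stops in step 1, its error is at most $M^2p\lesssim b/n$. Otherwise the blocks and gaps fit in the sample. Indeed, $\sum_jn_j\le n/2+J$, and $J(g+1)\le C\log n_*\log(np)\le n/2$ when $n_*$ is large.

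Define the norm
$$\|W\|_*^2=b\max_P\frac{\|1_S\circ W\|_F^2}{c(P)}.$$
At iteration $j$, write
$$Z=A+(B_{j-1}-A)(I-\Gamma/\gamma)+W_j,\qquad W_j=\gamma^{-1}\{\Xi^{(j)}+(A-B_{j-1})(\hat\Gamma^{(j)}-\Gamma)\},$$
where the superscript denotes an average over $I_j$.

**The noise.** Suppose first that $B_{j-1}$ is a fixed matrix of norm at most $M$. For each patch, apply Lemma 2 at level $3c(P)+x$ to a net of the Frobenius unit ball on $S$. The net has at most $9^{|S|}\le e^{2.2c(P)}$ points; raising the level to $4c(P)+x$ leaves a failure probability of at most $Ce^{-c(P)-x}$. By (13), with probability at least $1-Ce^{-x}$, all patches satisfy
$$\|1_S\circ W_j\|_F\le C\Big\{\sqrt{\frac{c(P)+x}{n_j}}+\frac{c(P)+x}{n_j}\Big\}.$$
Since $c(P)\le5n$, integration gives
$$(E\|W_j\|_*^2)^{1/2}\le C\frac n{n_j}\sqrt{\frac bn}.\tag{14}$$

In fact $B_{j-1}$ depends on the data up to the end $t_0$ of the previous block. Start a process $\mathbf y'$ at time $t_0$ from an independent stationary draw, and drive it by the same later innovations. It is stationary and independent of $B_{j-1}$, so (14) holds for the corresponding matrix $W'_j$.

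We have $\mathbf y(t)-\mathbf y'(t)=A^{t-t_0}\{\mathbf y(t_0)-\mathbf y'(t_0)\}$. Condition 1 and Hölder's inequality give
$$(E\|W_j-W'_j\|_F^2)^{1/2}\le Cp\delta^g\le C/n.$$
As $\|\cdot\|_*\le\sqrt b\,\|\cdot\|_F$, bound (14) holds for $W_j$ too.

**The recursion.** Fix $G$ with $\Omega(1_G)\le b$, and put $A^\circ=1_G\circ A$. Apply Lemma 5 with
$$R=A-A^\circ+(B_{j-1}-A)(I-\Gamma/\gamma).$$
Our constants satisfy $(1+\nu^{-1/2})\|I-\Gamma/\gamma\|_2\le\theta$. Capping singular values is the Frobenius projection onto a convex set containing $A$, so it does not increase the error. Therefore
$$\|B_j-A\|_F\le\theta\|B_{j-1}-A\|_F+3\|A-A^\circ\|_F+C\|W_j\|_*.$$
Iterate this inequality and take $L^2$ norms. The initial error contributes at most $\theta^JM\sqrt p\le M\sqrt{b/n}$. By (14), the noise contributes at most $C\sqrt{b/n}\sum_j\theta^{(J-j)/2}\lesssim\sqrt{b/n}$. This proves (3). $\square$

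## Appendix B. Technical Lemmas

The first lemma counts graphs one vertex at a time, in the spirit of Kleitman and Winston (1982).

**Lemma 1.** $\log|\mathcal G(\tau,K)|\le Cp\,h(\tau,K)$.

*Proof.* Choose the ordering, in at most $p^p$ ways, and insert the vertices in that order. When inserting $i$, first specify a maximal set of pairwise non-neighbors among its earlier neighbors. This set has at most $K$ elements, so there are at most $(ep/K)^K$ choices.

By maximality, every earlier neighbor of $i$ lies in the neighborhood of a specified vertex, within the graph already built. These neighborhoods contain at most $\min\{K\tau,p\}$ vertices in total. This leaves at most $(e\min\{K,p/\tau\})^\tau$ choices for the earlier neighbors. Finally, $K\log(ep/K)\le K\log(ep/\tau)+\tau$ and $\log p\le h$. $\square$

**Lemma 2.** *Under Conditions 1 and 2, for every fixed matrix $F$ and $x>0$, with probability at least $1-4e^{-x}$,*
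$$|\langle F,\hat\Gamma-\Gamma\rangle|+|\langle F,\Xi\rangle|\le C\big(\|F\|_F\sqrt{x/n}+\|F\|_2\,x/n\big).$$

*Proof.* By the moving-average representation, the stacked regressors and the stacked innovations are images of the sequence $\xi$ under linear maps of norm at most $\sqrt\gamma$. Each term is thus a centered quadratic form $\xi^TQ\xi-E\xi^TQ\xi$, with $\|Q\|_F\le\gamma\|F\|_F/\sqrt n$ and $\|Q\|_2\le\gamma\|F\|_2/n$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds such a form by $C(\|Q\|_F\sqrt x+\|Q\|_2x)$ with probability at least $1-2e^{-x}$. Apply it to truncations of the moving average and pass to the limit. $\square$

An *$(s,\ell)$-array* is an $s\times s$ block matrix whose blocks are independent uniform $\ell\times\ell$ permutation matrices. Each row and column contains exactly $s$ ones.

**Lemma 3.** *The support $S$ of an $(s,\ell)$-array satisfies $\Pr(T\subset S)\le(e/\ell)^{|T|}$ for every fixed set $T$ of entries. The ones in every realization can be given signs so that the resulting matrix has spectral norm at most $2\sqrt s$.*

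*Proof.* A uniform permutation matrix contains $f\le\ell$ given entries with probability at most $(\ell-f)!/\ell!\le(\ell!)^{-f/\ell}\le(e/\ell)^f$. Multiply over the blocks.

Marcus, Spielman and Srivastava (2015) proved that every $s$-regular bipartite graph with $s\ge2$ has a signing of norm at most $2\sqrt{s-1}$. For $s=1$ the norm is 1. $\square$

The sampling step in the next proof is modeled on that of Karger, Klein and Tarjan (1995).

**Lemma 4.** *Inequalities (4) and (5) hold.*

*Proof.* Suppose $G$ is covered by rectangles $U\times V$ with $\sum|U||V|\le\alpha$ and $\sum(|U|+|V|)\le\beta$. Cut them into rectangles with sides at most $r$. The total area is unchanged, and the sum of side lengths becomes at most $2\alpha/r+\beta$.

Assign each entry of $G$ to one small rectangle. Repeat a rectangle if it receives too many entries for one patch. At most $|G|\log(eK)/(r\log(ep))$ repetitions are needed, and each adds at most $3r\log(ep)$ to the cost. Hence
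$$\Omega(1_G)\le4|G|\log(eK)+\alpha/K+(2\alpha/r+\beta)\log(ep).\tag{15}$$
The rectangles $V_a\times T_a$ of an $(L,k)$-cover have $\alpha\le pL$ and $\beta\le p(k+1)$. This proves (5).

Now let $G\in\mathcal G(\tau,K)$. Declare each vertex a *hub* independently with probability $\pi=\sqrt{K/\tau}$. For each $i$, scan its earlier neighbors in a fixed order. Skip a vertex if it neighbors one already selected for $i$. Otherwise inspect it, and select it if it is a hub.

The selected vertices are pairwise non-neighbors, so there are at most $K$ of them. Given the past, each inspection results in a selection with probability $\pi$. The expected number of inspections for $i$ is therefore at most $K/\pi=\sqrt{K\tau}$.

For each hub $v$, use the rectangle $\{i:v\text{ is selected for }i\}\times\mathcal N_v$. Use a $1\times1$ rectangle for each inspection without a selection. Together with their transposes and the diagonal, these rectangles cover $G$. Their total area is at most $3pK\tau$. The expected sum of their side lengths is at most
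$$2(pK+\pi p\tau+2p\sqrt{K\tau})+2p\le10p\sqrt{K\tau}.$$
Some choice of hubs meets this bound, and (15) gives (4). $\square$

**Lemma 5.** *Let $Z=A^\circ+R+W$, where $A^\circ$ is supported on a set $G$ with $\Omega(1_G)\le b$. Let $X$ maximize $\langle X,Z\circ Z\rangle$ over $X\in[0,1]^{p\times p}$ with $\Omega(X)\le\nu b$, where $\nu\ge1$. Then*
$$\|X\circ Z-A^\circ\|_F\le(1+\nu^{-1/2})\|R\|_F+3\sqrt\nu\,\|W\|_*.$$

*Proof.* The definitions give $\langle Y,W\circ W\rangle\le\Omega(Y)\|W\|_*^2/b$ for every entrywise nonnegative $Y$. Put $X_{\rm out}=X\circ1_{G^c}$ and $X_{\rm miss}=1_G-X\circ1_G$.

The matrix $1_G+(1-1/\nu)X_{\rm out}$ is feasible. Compare it with $X$, and use $Z=R+W$ outside $G$. This gives
$$\langle X_{\rm miss},Z\circ Z\rangle\le\nu^{-1}\langle X_{\rm out},Z\circ Z\rangle\le\nu^{-1}\big(\|R\|_F+\sqrt\nu\,\|W\|_*\big)^2.$$
The entries of $X_{\rm miss}$ lie in $[0,1]$, so $\|X_{\rm miss}\circ Z\|_F\le\nu^{-1/2}\|R\|_F+\|W\|_*$. Finally,
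$$X\circ Z-A^\circ=(1_G+X_{\rm out})\circ(R+W)-X_{\rm miss}\circ Z.$$
The first term has norm at most $\|R\|_F+\sqrt{\nu+1}\,\|W\|_*$. Adding the two bounds proves the lemma. $\square$
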